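# What Imputation Cannot Hide: sharp limits on removing the ordering signal from laboratory panels

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** Shahin and colleagues showed that, for one selectively ordered test, the analyst controls how much a completed value reveals about the order. A sentinel code reveals everything, and a random draw from the observed distribution reveals nothing. We ask how much of this freedom survives for a panel of $d$ tests.

**Methods.** We define leakage as the least mutual information between the completed record and the ordering pattern, over all fill-in rules that keep the recorded results. We maximize it over data that pass an audit, meaning a list of checks that specified portions of the data can be completed without leakage.

**Results.** When tests may have arbitrarily large finite ranges, we determine the worst-case leakage exactly, for every distribution of patterns and every audit. It is a hypergraph entropy, and the formula is a quantitative version of Vorob'ev's extension theorem. If no pattern contains another, there are data in which any $t$ patterns can be completed without leakage, yet no fill-in conceals more than $\log_2(td)$ bits of the pattern. For binary tests and fixed $t\ge2$, suppose the patterns of $t$ random patients can be completed without leakage with probability tending to one as $d$ grows. The worst-case leakage is then $(t^{-t/(t-1)}+o(1))d$ bits.

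**Conclusions.** The neutral fill-in available for one test does not extend to panels. In the worst case, every fill-in reveals nearly as much as a sentinel, even when all small comparisons of patterns show agreement.

## 1 Introduction

Which laboratory tests a patient receives is informative about that patient's prognosis [2]. An analyst who wants a model to use results, and not orders, might therefore fill in the unordered tests so that the completed record no longer shows what was ordered.

For one test, Shahin and colleagues identify both extremes [1]. With $S$ the ordering indicator and $\tilde V$ the completed value, a sentinel gives $I(\tilde V;S)=H(S)$ (their Theorem 1(ii)). Sampling from the law of the measured values gives $I(\tilde V;S)=0$ (their Corollary 1(b)). They regard any information about ordering as a property of the fill-in rule.

For a panel, some condition is plainly needed to reach zero. If a test has different distributions under two ordering patterns, keeping its results preserves that difference. Such a discrepancy shows up when the two patterns are compared. We ask how much leakage can remain when these comparisons, and larger ones, find nothing.

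Section 2 gives definitions and Section 3 reviews related work. Section 4 answers the question exactly for unrestricted finite ranges, and Section 5 gives sharp rates for fixed ranges of prime-power size. Section 6 contains a worked example and Section 7 a discussion.

## 2 Notation, kinds of agreement, and definitions

Tests are indexed by $[d]=\{1,\dots,d\}$, and each has a finite range. The *ordering pattern* $S$ is the set of tests performed. It has law $p$, whose support is a family $\mathcal S$ of subsets of $[d]$. Given $S=s$, the recorded results $V_s$ have law $P_s$. We call $P=(P_s)_{s\in\mathcal S}$ the *data*.

For $X\subseteq[d]$, we write $v_X$ for the restriction of a record and $Q|_X$ for the margin of a law. Logarithms are to base 2, and $h$ is the binary entropy function.

**Definition 1 (leakage).** A *fill-in* is a random complete record $\tilde V=(\tilde V_1,\dots,\tilde V_d)$ with $\tilde V_S=V_S$. The *leakage* is
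$$\Lambda(P):=\min_{\tilde V} I(\tilde V;S).$$

A fill-in amounts to extending each $P_s$ to a law on complete records, so the minimum is attained by compactness. Symbols outside the ranges do not lower it. Replacing them by fixed values inside the ranges gives another fill-in and cannot increase the information.

### 2.1 Kinds of agreement

A set $\mathcal T\subseteq\mathcal S$ is *compatible* if some law $Q$ on complete records has $Q|_s=P_s$ for all $s\in\mathcal T$. Equivalently, patients with patterns in $\mathcal T$ admit a fill-in that is independent of their pattern. In particular, $\Lambda(P)=0$ exactly when $\mathcal S$ is compatible.

The set $\mathcal T$ is *confusable* if a single complete record $v$ has $P_s(v_s)>0$ for all $s\in\mathcal T$. Every compatible set is confusable.

### 2.2 Audits

**Definition 2 (audit).** A *check* $c$ selects a possibly empty set $c(s)\subseteq s$ from each pattern. Put $U_c:=\bigcup_s c(s)$. The data *pass* $c$ if there is a law $P_c$ for the tests in $U_c$ such that
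$$P_c|_{c(s)}=P_s|_{c(s)}\qquad\text{for all }s\in\mathcal S. \tag{1}$$
An *audit* $\mathcal A$ is a set of checks, and it is passed when all of its checks are.

The *pairwise audit* has one check for each pair of patterns $s,s'$, selecting $s\cap s'$ from both and nothing from the others. It asks that patterns agree on their shared tests. The *$t$-wise audit* has one check for each set of at most $t$ patterns, selecting those patterns in full. It asks that any $t$ patterns be compatible.

A *source* is a pattern or a check, and for a pattern we put $U_s:=s$. For $X\subseteq[d]$, join a pattern $s$ to a check $c$ whenever $X\subseteq c(s)$. Write $a\sim_X b$ if sources $a,b$ lie in the same component of this graph, with the convention that $a\sim_\varnothing b$ always holds. By Eq. (1), if the audit is passed, $X\subseteq U_a\cap U_b$, and $a\sim_X b$, then $P_a|_X=P_b|_X$.

**Definition 3 (certified set).** The audit *certifies* $\mathcal T\subseteq\mathcal S$ if there is a finite tree whose nodes $u$ each carry a source $a_u$ and a *bag* $B_u\subseteq U_{a_u}$, such that:

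(a) the nodes whose bags contain a given test form a connected set;

(b) adjacent nodes $u,w$ satisfy $a_u\sim_{B_u\cap B_w}a_w$;

(c) each $s\in\mathcal T$ has a node with source $s$ and bag $s$.

Let $\mathcal G(\mathcal A)$ be the family of certified sets. It contains all singletons and does not depend on the data.

For the pairwise audit, $\mathcal T$ is certified exactly when some tree satisfying (a) has every bag inside a pattern and every member of $\mathcal T$ inside a bag. To obtain (b) and (c) from such a tree, assign each bag a pattern containing it and attach a leaf for each member of $\mathcal T$. Database theory calls this structure a *tree projection* [9].

## 3 Review of related work

### 3.1 Imputation and ordering patterns

Le Morvan and colleagues showed that smooth deterministic imputations generically send different patterns to essentially disjoint sets, so a predictor can recover the pattern [4]. Our lower bounds also cover randomized rules designed to conceal it. Näf, Scornet, and Josse study how distributions shift between patterns even under missingness at random [5].

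Li and Yu test missingness completely at random by comparing patterns on their shared variables [6]. Berrett and Samworth showed that compatibility of all patterns is the full testable content of that hypothesis [7]. Leakage measures the failure of the same condition in bits.

### 3.2 The marginal problem and contextuality

Vorob'ev proved that pairwise agreement always implies compatibility exactly when the family of patterns is acyclic [3]. This decides whether the worst-case leakage under the pairwise audit is zero.

The quantity $\Lambda$ appears in quantum foundations, where patterns are measurement contexts. Grudka and colleagues used it to define the mutual information of contextuality, related it to a relative entropy, and evaluated it on particular systems, including cycles [8].

### 3.3 Tree projections and finite covers

For relations without probabilities, tree projections characterize when local consistency guarantees a solution [9, 10]. We need exact equality of marginal probabilities, which agreement of supports does not provide.

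Finite structures that locally resemble trees were constructed by Herwig and Lascar [11] and by Otto [12]. Theorem 1 is a counterpart of those results for probability laws. Its proof adapts the clique labels of Hodkinson and Otto [13] and the repeated unwinding of cycles of Hubička, Konečný, and Nešetřil [14].

We also use hypergraph entropy [15], a chain-rule argument of the kind used in de Finetti theorems [16], and random linear constraints as in wiretap coding [17].

### 3.4 The gap this paper addresses

To our knowledge, earlier work does not determine how large leakage can be for a general family of patterns, even under pairwise agreement. We provide (i) a characterization of the sets that an arbitrary audit forces to be compatible over all finite ranges; (ii) the resulting exact worst-case leakage; and (iii) sharp rates for ranges of fixed prime-power size.

## 4 Tests with unrestricted range: statements and proofs

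Applying Vorob'ev's theorem to a subset of the patterns is not enough, because the remaining patterns impose constraints too. For example, the cycle $\{1,2\},\{2,3\},\{3,4\},\{1,4\}$ is certified by the pairwise audit when $\{1,2,3\}$ and $\{1,3,4\}$ are also patterns. The first theorem shows that Definition 3 captures every such implication.

**Theorem 1 (an audit guarantees only what can be glued along a tree).** *Fix $\mathcal S$ and an audit $\mathcal A$.*

*(i) If the data pass $\mathcal A$, every certified set is compatible.*

*(ii) There are data $P^\star$, on finite ranges, that pass $\mathcal A$ and in which every confusable set is certified.*

*Proof.* (i) Root the tree and visit each parent before its children. At node $u$, sample the tests in $B_u$ from $P_{a_u}|_{B_u}$, conditionally on those already sampled. By (a), the tests already sampled are those shared with the parent. By (b), they have the correct margin. Each bag therefore has law $P_{a_u}|_{B_u}$, and (c) gives compatibility. Tests in no bag may be set arbitrarily.

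(ii) Call a family of laws $(P_a)$, one for each source, a *system* if it satisfies Eq. (1). We build a system and refine it repeatedly.

*Step 1 (separating the sources).* Let $N$ be the number of sources. For each non-empty $X\subseteq[d]$, choose a map $\kappa_X$ from sources to $\mathbb Z_N$ whose level sets are the classes of $\sim_X$. The value of test $j$ is a list $(z_{X,j})_{X\ni j}$ of elements of $\mathbb Z_N$. Under source $a$, independently for each $X$, draw $(z_{X,j})_{j\in X}$ uniformly subject to
$$\sum_{j\in X}z_{X,j}=\kappa_X(a). \tag{2}$$
Let $P_a^0$ be the resulting law of the tests in $U_a$.

To verify Eq. (1), fix $s$ and $c$ and consider each $X$ separately. If $X\subseteq c(s)$, then $\kappa_X(s)=\kappa_X(c)$. Otherwise the tests in $c(s)$ see only a proper subset of the summands in Eq. (2), and these are independent and uniform under every source. Thus $P^0$ is a system.

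*Step 2 (refining a system).* Let $P$ be any system. A *point* is a pair consisting of a test and one of its values, so a record is a set of points. Source $a$ *supports* a set of points if that set is contained in a record of positive $P_a$-probability. Let $\Gamma(P)$ be the graph that joins two distinct points when some source supports the pair.

An *obstruction* is a set $O$ of points that is either an induced cycle of length at least four in $\Gamma(P)$, or a clique of size at least three supported by no source. For each supported subset $K\subseteq O$, define a random labeling of $K$ as follows.

- If $O$ is a cycle, mark one of its edges in advance. The set $K$ is empty, a point, or an edge. Give its points fair bits, opposite if $K$ is the marked edge and equal if it is any other edge.
- If $O$ is a clique, then $K\ne O$. Label $K$ by a uniformly random injection into $\{1,\dots,|O|-1\}$.

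In both cases, restricting the labeling of $K$ to a subset $K'$ gives the law prescribed for $K'$.

Define $P_a^+$ by drawing a record $\omega$ from $P_a$ and labeling $\omega\cap O$ independently for every obstruction $O$. The new value of a test is its old value together with all labels attached to its point. By the restriction property, $P_a^+|_X$ is obtained from $P_a|_X$ through a kernel that does not depend on $a$. Hence $P^+$ is a system on finite ranges. It has two further properties.

(R1) Erasing the labels from a set supported by $a$ in $P^+$ gives a set supported by $a$ in $P$.

(R2) The points of an obstruction cannot be labeled so that all of its edges become edges of $\Gamma(P^+)$.

Property (R1) is immediate. A labeling that violated (R2) would change its bit exactly once around a cycle, or would inject $|O|$ points into $|O|-1$ labels.

*Step 3 (iteration).* Put $P^{i+1}:=(P^i)^+$ and $n:=\binom d2+1$. Let $P^\star$ consist of the pattern laws of $P^n$. These data pass $\mathcal A$.

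Suppose a record $v$ shows that $\mathcal T$ is confusable, and let $D:=\bigcup_{s\in\mathcal T}s$. The case $D=\varnothing$ is trivial. Let $v^i$ be the record at level $i$ obtained from $v$ by erasing later labels. Let $G_i$ be the graph on $D$ that joins two tests when their points in $v^i$ are adjacent in $\Gamma(P^i)$. By (R1),
$$G_0\supseteq G_1\supseteq\dots\supseteq G_n .$$
At most $\binom d2$ of these inclusions are strict, so $G_i=G_{i+1}$ for some $i<n$. By (R2), the points of $v_D^i$ contain no obstruction of $P^i$.

It follows that $G_i$ is chordal, and that for each of its cliques $B$ some source supports $v^i_B$. For cliques of size two this is the definition of adjacency. For those of size one it holds because every test in $D$ belongs to a member of $\mathcal T$.

*Step 4 (the certificate).* The maximal cliques of a chordal graph can be arranged as the bags of a tree satisfying (a) [18]. Give each bag $B$ a source that supports $v^i_B$. Each $s\in\mathcal T$ is a clique of $G_i$, and source $s$ supports $v_s^i$. Attach a leaf with source $s$ and bag $s$ to a maximal clique containing it. Then (a) and (c) hold.

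Finally, let adjacent nodes $u,w$ have $X:=B_u\cap B_w\neq\varnothing$. By (R1), both of their sources support $v_X^0$ in $P^0$. Eq. (2) gives $\kappa_X(a_u)=\kappa_X(a_w)$, which is (b). □

For a family $\mathcal G$ of subsets of $\mathcal S$ that contains the singletons, the hypergraph entropy is
$$H_{\mathcal G}(p):=\min I(S;\mathcal T).$$
The minimum is over random sets $\mathcal T\in\mathcal G$, jointly distributed with $S$, such that $S\in\mathcal T$ almost surely.

**Theorem 2 (exact worst-case leakage).** *For every $\mathcal S$, $p$, and $\mathcal A$,*
$$\max_{P\text{ passes }\mathcal A}\Lambda(P)=H_{\mathcal G(\mathcal A)}(p), \tag{3}$$
*where the maximum is over data on arbitrary finite ranges. The same data $P^\star$ attain it for every $p$.*

*Proof.* Let $P$ pass the audit, and let $(S,\mathcal T)$ attain the hypergraph entropy. By Theorem 1(i), each certified set has a common extension $Q_{\mathcal T}$. Given $(S,\mathcal T)$, draw $\tilde V$ from $Q_{\mathcal T}$. Because $S\in\mathcal T$, the law of $\tilde V$ given $S=s$ extends $P_s$, so it defines a fill-in. Data processing gives $I(\tilde V;S)\le I(\mathcal T;S)$.

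Conversely, take any fill-in for $P^\star$ and put
$$\mathcal T:=\{s\in\mathcal S:P_s^\star(\tilde V_s)>0\}.$$
This set is a function of $\tilde V$ and contains $S$ almost surely. It is confusable, so it is certified by Theorem 1(ii). Therefore $I(\tilde V;S)\ge I(\mathcal T;S)\ge H_{\mathcal G(\mathcal A)}(p)$. □

*Interpretation.* The analyst can always hide the true pattern within a certified set, and in the worst case can do no better. The right side of Eq. (3) vanishes exactly when $\mathcal S$ itself is certified. For the pairwise audit, this recovers Vorob'ev's criterion.

**Corollary 1 (every fill-in can be almost a sentinel).** *Suppose no pattern contains another and every pattern has at least $k\ge1$ tests. Allow arbitrary finite ranges.*

*(a) For every $t$, there are data in which any $t$ patterns are compatible and every fill-in satisfies*
$$I(\tilde V;S)\ge H(S)-\log(td).$$

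*(b) Under the pairwise audit, the worst-case leakage is at least $H(S)-\log(d-k+1)$. If $S$ is uniform on all $k$-subsets of $[d]$, it is exactly*
$$\log\binom dk-\log(d-k+1). \tag{4}$$

*Proof.* Since $H(S\mid\mathcal T)\le\log\max|\mathcal T|$, the lower bounds follow from Theorem 2 once we bound the size of a certified set $\mathcal T$.

Root its tree at the node of some $s_0\in\mathcal T$. For $s\in\mathcal T$, the nodes whose bags contain $s$ form a non-empty subtree. Let $u(s)$ be its top node. Either $u(s)$ is the root or its parent's bag omits a test in $s$. In both cases, $u(s)$ is the highest node containing some test in $s$. There are therefore at most $d$ distinct nodes $u(s)$.

(a) Use the $t$-wise audit. Conditions (b) and (c) of Definition 3, applied along the subtree, give $a_{u(s)}\sim_s s$. No other pattern contains $s$, so $a_{u(s)}$ is either $s$ or a check that selects $s$. A node thus equals $u(s)$ for at most $t$ patterns, and $|\mathcal T|\le td$.

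(b) Under the pairwise audit every bag lies inside a pattern, so $B_{u(s)}=s$. The nodes $u(s)$ are then distinct. Each one other than the root is the highest node containing some test outside $s_0$. Hence $|\mathcal T|\le d-k+1$.

For equality in the uniform case, delete a uniformly chosen test from $S$, and let $\mathcal T$ consist of all $k$-subsets containing the remaining $k-1$ tests. Any tree with these sets as bags certifies $\mathcal T$. Given $\mathcal T$, the pattern is uniform on its $d-k+1$ members. □

**Remark 1 (positivity does not help).** Assumption 2 of [1] excludes deterministic ordering. Its panel analogue is that every pattern in $\mathcal S$ has positive probability in every physiological state. To meet it, mix each $P_s$ with the uniform law, giving the latter weight $\eta>0$. Take physiology to be the vector of analyte levels, with unordered analytes uniform. Mixing each $P_c$ in the same way preserves every passed check.

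As $\eta\to0$, any limit point of optimal fill-ins is a fill-in for the original data. By continuity of mutual information, all leakage lower bounds in this paper hold under positivity with an arbitrarily small loss.

**Remark 2 (the criterion is computationally hard).** Deciding whether a tree projection exists is NP-hard [19]. By Theorem 1, so is deciding whether pairwise agreement on $\mathcal S$ forces a given subset to be compatible for all finite ranges.

## 5 Tests with fixed range: statements and proofs

The ranges in Theorem 1 are enormous. We now give each test at most $q$ values and let the panel grow. Let $\delta_t$ be the probability that the patterns of $t$ independently sampled patients form an incompatible set. The $t$-wise audit is passed exactly when $\delta_t=0$.

The examples are built from linear equations over the field $\mathbb F_q$. A *constraint* for a pattern $s$ is an equation $Av=b$, where $A$ is an $r\times d$ matrix of rank $r$ that vanishes outside the columns in $s$. Its *law* is the uniform law on the solutions $v_s$. A random constraint has $A$ and $b$ independent and uniform over their possible values.

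Given constraints $(A_i,b_i)$ for patterns $s_1,\dots,s_t$, call the tuple *good* if, for each $i$, the rows of all the $A_l$ with $l\ne i$ are linearly independent on the columns outside $s_i$. For non-empty $J\subseteq[t]\setminus\{i\}$, put
$$n(J,i):=\Big|\Big(\bigcup_{l\in J}s_l\Big)\setminus s_i\Big|.$$

**Lemma 1 (random linear constraints).**

*(a) The laws of a good tuple are compatible.*

*(b) For independent random constraints, fixed non-zero row vectors $y_l\in\mathbb F_q^r$, and fixed $w\in\mathbb F_q^d$, the probability that $w+\sum_{l\in J}y_lA_l$ vanishes outside $s_i$ is at most $2^tq^{-n(J,i)}$.*

*(c) Give each of $m\le q^r$ patterns $L$ independent random constraints. The probability that some complete record solves constraints of $d$ different patterns is at most $(qL)^d/d!$.*

*Proof.* (a) Every assignment on $s_i$ has the same positive number of extensions that solve the other constraints. The uniform law on the common solutions therefore has the required margins.

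(b) Each $y_lA_l$ is a uniform vector on $s_l$ conditioned to be non-zero, an event of probability at least $1/2$. Without this conditioning, the sum is uniform on $\bigcup_{l\in J}s_l$.

(c) A fixed record solves some constraint of a given pattern with probability at most $Lq^{-r}\le L/m$, independently across patterns. A union bound gives $q^d\binom md(L/m)^d\le(qL)^d/d!$. □

**Theorem 3 (sharp leakage rates for fixed ranges).** *For integers $q,t\ge2$, put*
$$R(q,t):=\max_{0\le x\le1}\ \min\Big\{h(x),\ \frac{x-x^t}{t-1}\log q\Big\}.$$

*(i) If every test has at most $q$ values, then*
$$\Lambda(P)\le R(q,t)\,d+\delta_t\,d\log q+h(\delta_t).$$

*(ii) Let $q$ be a prime power and $0<\rho<R(q,t)$. There is $\gamma>0$ such that, for all large $d$, some patterns and $q$-valued data have $\delta_t\le2^{-\gamma d}$, $H(S)\ge\rho d$, and $\Lambda(P)\ge H(S)-\log d$.*

*(iii) Let $q$ be a prime power and $0<\varepsilon<1$. For every sufficiently large $t$, and then all sufficiently large $d$, some patterns and $q$-valued data have $\delta_t=0$ and $\Lambda(P)\ge(1-\varepsilon)(d/t)\log q$.*

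*Proof.* (i) Pad every range to size $q$. Let $S_1,\dots,S_t$ be independent copies of $S$, with union $D$. Given these patterns, draw complete records $W_1,\dots,W_t$ so that:

- the restriction of $W_i$ to $S_i$ has law $P_{S_i}$;
- all the $W_i$ are equal if the patterns are compatible;
- the part of $W_1$ outside $D$ is uniform and independent of the rest of $W_1$.

Conditioning on whether the patterns are compatible gives
$$H(W_i\mid W_1)\le\xi:=h(\delta_t)+\delta_t d\log q.$$
For fixed $S_1,\dots,S_{i-1}$, the pair $(S_i,W_i)$ has the law of a pattern and a fill-in. Hence
$$\Lambda(P)\le I(W_i;S_i\mid S_1,\dots,S_{i-1})\le I(W_1;S_i\mid S_1,\dots,S_{i-1})+\xi .$$
Summing over $i=2,\dots,t$ with the chain rule gives
$$(t-1)(\Lambda(P)-\xi)\le H(W_1\mid S_1)-H(W_1\mid S_1,\dots,S_t). \tag{5}$$
The two entropies satisfy
$$
\begin{aligned}
H(W_1\mid S_1)&\le \mathbb E\big[H(P_{S_1})+(d-|S_1|)\log q\big],\\
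H(W_1\mid S_1,\dots,S_t)&\ge \mathbb E\big[H(P_{S_1})+(d-|D|)\log q\big].
\end{aligned}
$$
Let $x_j:=\Pr(j\notin S)$, and let $x$ be the average of the $x_j$. By concavity, the right side of Eq. (5) is at most
$$\mathbb E|D\setminus S_1|\,\log q=\sum_j(x_j-x_j^t)\log q\le d(x-x^t)\log q .$$
Also $\Lambda(P)\le H(S)\le\sum_jh(x_j)\le d\,h(x)$. Together these prove (i).

(ii) Choose $x\in(0,1)$ attaining $R(q,t)$. Put
$$m:=\lceil2^{\rho d}\rceil,\qquad r:=\lceil\log m/\log q\rceil,\qquad k:=\lfloor(1-x)d\rfloor .$$
Concavity of $j\mapsto1-x^j$ gives
$$x(1-x^j)\ge j\,\frac{x-x^t}{t-1}>\frac{j\rho}{\log q}\qquad(1\le j\le t-1). \tag{6}$$
For large $d$, the case $j=1$ gives $r\le k$, and $\rho<h(x)$ gives $m\le\binom dk$. Draw $m$ distinct $k$-subsets uniformly and let $S$ be uniform on them. Give each an independent random constraint, and let $P_s$ be its law.

Fix $t$ distinct indices among the $m$ draws. Their patterns can be generated as independent sets that omit each test independently with probability $x$, conditioned on being distinct and of size $k$. The conditioning event has probability at least $d^{-t}$ for large $d$. Before conditioning, $n(J,i)$ is binomial with mean $dx(1-x^{|J|})$. By Eq. (6) and Hoeffding's inequality, there is a constant $\gamma'>0$ such that
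$$n(J,i)\ge|J|r+\gamma'd\qquad\text{for all }i,J,$$
except with probability exponentially small in $d$.

If the tuple is not good, some sum $\sum_{l\in J}y_lA_l$, with every $y_l\ne0$, vanishes outside some $s_i$ with $i\notin J$. For each $(J,i)$ there are at most $q^{|J|r}$ such sums. Lemma 1(b) shows that the tuple is good except with exponentially small probability.

Two of $t$ sampled patients share a pattern with probability at most $t^2/m$. By Lemma 1(a), $\mathbb E\delta_t$ is therefore exponentially small. Markov's inequality and Lemma 1(c) give a realization in which $\delta_t\le2^{-\gamma d}$ and every confusable set has fewer than $d$ members. Every fill-in then has $H(S\mid\tilde V)\le\log d$.

(iii) We remove the exceptional tuples by giving each pattern several constraints.

*Step 1 (patterns).* Put $\eta:=\varepsilon/4$, $r:=\lfloor(1-3\eta)d/(t+2)\rfloor$, and $m:=q^r$. Fix $j_0\ge2$ with $(1-\eta)^{j_0}\le\eta/2$. Draw $m$ independent patterns, each including every test independently with probability $\eta$. We require that:

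- every pattern has at most $2\eta d$ tests;
- $|s\setminus s'|\ge\eta d/2$ for any two of the draws;
- any $j_0$ of the patterns cover at least $(1-\eta)d$ tests.

By Hoeffding's inequality, each requirement fails with probability at most $e^{-\beta d}$, where $\beta>0$ depends only on $\eta$. There are at most $3m^{j_0}\le3q^{j_0d/t}$ requirements. For large $t$ and $d$, we can fix patterns that satisfy all of them.

In any $t$-tuple of these patterns, $n(J,i)\ge(1-3\eta)d$ if $|J|\ge j_0$, and $n(J,i)\ge\eta d/2$ otherwise. For large $t$, both cases give
$$n(J,i)\ge(|J|+3)r. \tag{7}$$

*Step 2 (constraints).* Give each pattern $L:=t^2$ independent random constraints, and let $P_s$ be the average of their laws. Call a constraint *clean* if no non-zero combination of its rows is supported inside another pattern. By Eq. (7) and Lemma 1(b), all constraints are clean except with probability at most $2^tLm^2q^{-3r}$, which tends to zero.

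Fix $t$ patterns, and condition on one clean constraint, say for $s_1$. A *completion* selects one constraint for each of the other patterns. Cleanness excludes a failure of goodness with $J=\{1\}$. For every other $J$, apply Lemma 1(b) and Eq. (7) to $J\setminus\{1\}$, absorbing any term from $s_1$ into $w$. A given completion then fails to be good with probability at most $t4^tq^{-2r}$, which is at most $1/m$ for large $d$.

Index the completions by $\mathbb Z_L^{t-1}$, and partition them into cosets of the subgroup generated by $(1,\dots,1)$. The $L$ completions in a coset use disjoint sets of constraints. More than $t$ of them fail with probability at most $2^Lm^{-t-1}$. There are at most $tL^{t-1}m^t$ choices of tuple, initial constraint, and coset. Consequently, with probability tending to one, every constraint in every $t$-tuple of patterns has at most a fraction $1/t$ of completions that are not good.

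*Step 3 (exact compatibility).* Assume this event and fix $t$ patterns. We claim that some distribution on good selections $(l_1,\dots,l_t)\in[L]^t$ has uniform margins. If not, a separating hyperplane gives functions $f_i:[L]\to\mathbb R$, each of mean zero, with $\sum_if_i(l_i)<0$ on every good selection.

Let $M\ge0$ be the largest value of any $f_i$. Fix a constraint attaining it and complete it uniformly. The sum $\sum_if_i(l_i)$ has mean $M$. It never exceeds $tM$, and it is negative with probability at least $1-1/t$, so its mean is strictly less than $M$. This contradiction proves the claim.

Averaging the common extensions of Lemma 1(a) over this distribution gives a common extension of the $t$ laws $P_s$. Hence $\delta_t=0$. Take $S$ uniform and choose a realization that also avoids the event in Lemma 1(c). Then $\Lambda(P)\ge r\log q-\log d$, which exceeds the stated bound for large $t$ and $d$. □

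*Interpretation.* The function $(x-x^t)/(t-1)$ has maximum $t^{-t/(t-1)}$, and it is at most $x(1-x)\le h(x)$. For binary tests, therefore,
$$R(2,t)=t^{-t/(t-1)}.$$
This is $0.250$ bits per test for $t=2$, $0.192$ for $t=3$, and $0.077$ for $t=10$. Parts (i) and (ii) show that these constants are exact when a vanishing fraction of comparisons may fail. Since $R(q,t)<(\log q)/t$, parts (i) and (iii) show that requiring every comparison to pass leaves the rate unchanged to first order for large $t$.

For pairs, $R(q,2)=\min\{1,\tfrac14\log q\}$. Sixteen values per test thus suffice to force leakage of $(1-o(1))d$ bits while $\delta_2\to0$. No ordering pattern carries more than $d$ bits.

## 6 A worked example

The smallest case is the classical triangle of pairwise distributions (compare [3, 8]). The numbers are illustrative.

*Step 1 (ordering).* There are three binary tests. Each patient receives two, and the three pairs are equally likely. A sentinel reveals $H(S)=\log3\approx1.585$ bits.

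*Step 2 (results).* Each recorded result is a fair bit, and a patient's two results agree with probability $\varepsilon\le1/3$. The pairwise audit is passed.

*Step 3 (lower bound).* Among three bits, at least one pair agrees. Under the overall law of any fill-in, the average agreement probability of the three pairs is therefore at least $1/3$. Write $I(\tilde V;S)$ as the average relative entropy of the pattern-specific laws from the overall law. Data processing and convexity give
$$I(\tilde V;S)\ge\varepsilon\log(3\varepsilon)+(1-\varepsilon)\log\frac{3(1-\varepsilon)}2. \tag{8}$$

*Step 4 (an optimal fill-in).* If the recorded results differ, fill in a fair bit. If they agree, fill in the opposite value. The completed record is uniform on the six non-constant triples, and Eq. (8) holds with equality.

At $\varepsilon=0.1$ the leakage is $0.216$ bits. At $\varepsilon=0$ it is $\log(3/2)\approx0.585$ bits. By Eq. (4), no pairwise-agreeing data on these three patterns leak more, whatever the finite ranges. Table 1 shows the corresponding limits for larger panels.

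**Table 1.** Information about ordering, in bits, when $S$ is uniform on all $k$-subsets. The last column is the worst case under the pairwise audit with unrestricted finite ranges.

| Available tests $d$ | Ordered tests $k$ | Sentinel | Best fill-in |
|---|---|---|---|
| 3 | 2 | 1.585 | 0.585 |
| 10 | 3 | 6.907 | 3.907 |
| 20 | 5 | 13.920 | 9.920 |
| 20 | 10 | 17.495 | 14.036 |

## 7 Discussion

### 7.1 Consequences for completed records

For one test, information about ordering can always be removed by changing the encoding [1]. For a panel, it can be forced by the recorded results. Dropping missingness indicators and imputing at random therefore does not establish that a model is blind to ordering, even after patterns have been compared on their shared tests. Over unrestricted finite ranges, Eq. (3) states exactly what such comparisons guarantee about the best fill-in.

### 7.2 What remains actionable

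*Restricting the order sets.* If the audit is passed and certifies all of $\mathcal S$, the proof of Theorem 1(i) gives a fill-in with zero leakage. If it certifies less, the proof of Theorem 2 gives a fill-in whose leakage is bounded using only the audit, the patterns, and their frequencies.

*Hiding one attribute.* Suppose the $t$-wise audit is passed and an attribute $g(S)$ takes at most $t$ values. Use the patient's pattern for its own class of $g$, and independently draw one pattern from the conditional law of $S$ in each other class. Complete the record using a common extension for this tuple. The tuple's law does not depend on $g(S)$, so the completed record is independent of $g(S)$. One chosen attribute can thus be concealed even when most of the pattern cannot.

### 7.3 Limitations

These are worst-case population results, and they do not estimate leakage in any clinical cohort. A fill-in that conceals ordering need not estimate the unmeasured analytes well.

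Two quantitative questions remain open. The ranges in Theorem 1 grow through $\binom d2+1$ rounds of at least exponential enlargement in the worst case allowed by our analysis, and we do not know the smallest ranges that attain Eq. (3). For fixed $t$ and $q$, we also do not determine in general the exact rate under the condition $\delta_t=0$. Theorem 3 gives that rate to first order as $t$ grows, for prime powers $q$.
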